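\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathbf{t}}

\title{Sharp Convergence Rates for Boundary Tree Planning in Partitioned Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-optimal planning for an agent whose drift changes abruptly between the regions of a polygonal partition. Hall, Cassandras, and Andersson showed that their planner RRBT* converges in probability when an optimal path has finitely many, suitably regular, switching points. We determine its worst-case rate and, for drifts weaker than the control, remove every assumption on the optimal path. For piecewise smooth drifts, the optimality gap after $k$ iterations is of order at most $1/k$ with an exponential tail, and is almost surely $O(\log k/k)$ uniformly over all starting points. This holds even if the optimal path passes through vertices or switches infinitely often. For drifts of smoothness $\alpha\in[1,2]$ the rate is $k^{-\alpha/2}$. Explicit environments give matching lower bounds.
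\end{abstract}

\section{Introduction}

In Persistent Monitoring (PM), a mobile agent returns again and again to a set of targets in order to keep its estimates of their states accurate. A schedule for these visits is built from the travel times between the targets, which are hard to compute when the terrain is heterogeneous. Think of a drone that surveys a coast and meets one wind field over land and another over water. Its fastest route may follow the shoreline and change sides whenever the other wind becomes more favorable. In this paper, we ask how many samples a planner needs to compute such travel times to a given accuracy.

Hall, Cassandras, and Andersson~\cite{hall} proposed the Rapidly-exploring Random Boundary Tree (RRBT*) for this task. It samples on the region boundaries only, attaches each sample to its best parent, and never rewires. Their main theorem gives convergence in probability, without a rate. It assumes that an optimal path has finitely many switching points, that none of them borders more than three regions, and that the local travel times are Lipschitz near them. These conditions concern the unknown solution, and they can fail even for constant drifts.

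General sampling-based planners are known to be asymptotically optimal~\cite{karaman}, and several have finite-sample bounds~\cite{janson,deshpande}. These results compare against paths with clearance or with spare control authority, for dynamics without jumps. Solovey et al.~\cite{solovey} pointed out that the analysis of a tree planner must account for the order in which samples arrive, an observation that is central here. Graph approximations for a single smooth wind field are analyzed in~\cite{borndorfer}. In computational geometry, placing points on the edges of a partition is a classical method for weighted regions, uniform flows, and anisotropic regions~\cite{lanthier,reif,cheng}. There, the metric is constant in each region, and the points are placed by design and may be used in any order.

Variable drifts raise the further difficulty that an optimal path can switch infinitely often along a single edge. Such Zeno behavior is commonly excluded by assumption~\cite{barles}. Caponigro et al.~\cite{caponigro} regularize it by penalizing switches, and obtain a rate when the speed at which the switching times accumulate is known. We borrow their penalty, and show that in our setting the penalized problem itself controls the number, spacing, and sensitivity of the switching points. We contribute:
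\begin{itemize}
\item an exponential tail bound at the scale $k^{-\alpha/2}$ for the unmodified RRBT* algorithm, with almost sure uniform convergence, under assumptions on the environment alone.
\item for drifts of any magnitude, the rate $1/k$ in the setting of~\cite{hall}, and the almost sure limit of the planner for all but countably many control bounds.
\item lower bounds that match the rate for every $\alpha$, the tail, and the logarithm in the uniform rate.
\end{itemize}

Sec.~\ref{sec:problem} describes the model and the planner, and Sec.~\ref{sec:decomposition} reduces the analysis to a deterministic question. We state the convergence results in Sec.~\ref{sec:planning} and the lower bounds in Sec.~\ref{sec:examples}. Sec.~\ref{sec:conclusion} lists open problems, and the appendices contain the main proofs.

\section{Problem Formulation}\label{sec:problem}

The mission space $S\subset\R^2$ is a connected union of compact convex polygons $S_1,\dots,S_P$, the \emph{regions}, with nonempty and disjoint interiors. Their corners are the \emph{vertices}. The vertices cut the sides of the regions into closed segments, the \emph{edges}. Each region has a bounded Lipschitz drift $f_i:\R^2\to\R^2$. We write $|\cdot|$ for both the Euclidean norm and length.

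A \emph{trajectory} is an absolutely continuous curve $a$ such that, for almost every $t$, some $i$ satisfies
\begin{equation}\label{eq:dynamics}
a(t)\in S_i,\quad \dot a(t)=f_i(a(t))+u(t),\quad |u(t)|\le1 .
\end{equation}
The number of switches between regions is unrestricted. Given a goal $x_f\in S$, let $\delta^*(x_0)$ be the infimum of the durations of trajectories from $x_0$ to $x_f$. Let $\delta_i(x,y)$ be the corresponding infimum from $x$ to $y$ when only the index $i$ is used. As in~\cite{hall}, a local controller supplies $\delta_i$.

The RRBT* tree starts from the root $x_f$, with cost zero. A region is \emph{active} once it contains a node. Iteration $k$ draws an active region, one of its sides, and a point $b_k$ on that side, each uniformly. The new point receives the cost
\begin{equation}\label{eq:connect}
\min\{\delta_i(b_k,p)+\operatorname{cost}(p): p \text{ a node},\ b_k,p\in S_i\}
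\end{equation}
and is attached to a minimizing $p$, or is discarded if this value is infinite. Costs are never revised. After $k$ iterations, the planned duration $\rho^k(x_0)$ is given by~\eqref{eq:connect} with $x_0$ in place of $b_k$. We study the \emph{optimality gap}
\[
G_k(x_0)=\rho^k(x_0)-\delta^*(x_0)\ge0 .
\]
The upper bounds use only one property of the sampler. There is a $\kappa>0$, depending on the partition, such that
\begin{equation}\label{eq:kappa}
\PP(b_k\in B\mid b_1,\dots,b_{k-1})\ge\kappa|B|
\end{equation}
for every segment $B$ in the boundary of an active region.

\section{Path Decomposition}\label{sec:decomposition}

\subsubsection{The Chains}
A \emph{chain} consists of regions $r_0,\dots,r_n$ and points $s_0=x_0,s_1,\dots,s_n,s_{n+1}=x_f$ with $s_j,s_{j+1}\in S_{r_j}$. We call $s_1,\dots,s_n$ its \emph{switching points} and the passage from $s_j$ to $s_{j+1}$ its $j$th \emph{link}. Its cost is
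\[
\Phi=\sum_{j=0}^n\delta_{r_j}(s_j,s_{j+1}).
\]
Merging consecutive links in the same region, or deleting a link with equal endpoints, does not increase $\Phi$. A chain is \emph{reduced} if neither operation can lower $n$.

\subsubsection{The Corridors}
A \emph{corridor of value} $U<\infty$ consists of regions $r_0,\dots,r_n$ and segments $B_j\subset\partial S_{r_{j-1}}\cap\partial S_{r_j}$ of positive length, the \emph{gates}, such that every choice of $s_j\in B_j$, $1\le j\le n$, gives a chain of cost at most $U$. Its \emph{weight} is $W=\sum_j1/|B_j|$. The next lemma quantifies the sequential sampling argument of~\cite{hall}.

\begin{lemma}\label{lem:corridor}
If a corridor has value $U$, weight $W$, and gates of length at least $\beta$, then
\[
\PP(\rho^k(x_0)>U)\le\exp(-\kappa\beta k/4)\quad\text{for } k\ge4W/\kappa .
\]
\end{lemma}
\begin{proof}
Let $T_{n+1}=0$, and let $T_j$ be the first iteration after $T_{j+1}$ whose sample lies in $B_j$. By downward induction, that sample is inserted with a cost no larger than that of the remaining links, and it activates $r_{j-1}$. Hence $T_1\le k$ implies $\rho^k(x_0)\le U$. By~\eqref{eq:kappa}, given the past, $T_j-T_{j+1}$ is dominated by a geometric variable $X$ with parameter $p=\kappa|B_j|$. For $\theta=\kappa\beta/2\le p/2$,
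\[
\EE e^{\theta X}=\frac{p}{p-1+e^{-\theta}}\le\frac1{1-\theta/p}\le e^{\beta/|B_j|}.
\]
Markov's inequality gives $\PP(T_1>k)\le e^{\beta W-\kappa\beta k/2}$.
\end{proof}

It remains to find nearly optimal corridors of small weight. A common Lipschitz constant for all switching points gives gates of length about $\eps/n$ and weight about $n^2/\eps$ at accuracy $\eps$. This is too crude for us, since $n$ must grow as $\eps\to0$.

\section{Convergence of the Global Planner}\label{sec:planning}

For $\alpha\in[1,2]$, we call a function \emph{$(\alpha,L)$-smooth} if it is $L$-Lipschitz and, when $\alpha>1$, its derivative is $(\alpha-1)$-H\"older with constant $L$. The piecewise smooth drifts of~\cite{hall} correspond to $\alpha=2$.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item\label{as:weak} $|f_i|\le\bar f<1$ for all $i$,
\item\label{as:smooth} every $f_i$ is $(\alpha,L)$-smooth, and
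\item\label{as:pinch} any two regions containing a vertex $v$ are joined by a sequence of regions in which consecutive members share an edge ending at $v$.
\end{enumerate}
Then there are $c,C>0$, depending only on the partition, $\bar f$, $\alpha$, and $L$, such that for all $x_0,x_f\in S$, $k\ge1$, and $Ck^{-\alpha/2}\le\eps\le1$,
\begin{equation}\label{eq:tail}
\PP\bigl(G_k(x_0)>\eps\bigr)\le e^{-ck\eps}.
\end{equation}
Moreover, for every $x_f$, almost surely
\begin{equation}\label{eq:uniform}
\sup_{x_0\in S}G_k(x_0)=O\Bigl(k^{-\alpha/2}+\frac{\log k}{k}\Bigr).
\end{equation}
\end{theorem}
We prove this in Appendix~\ref{app:main}.

\begin{remark}[Role of Assumption~\ref{as:weak}]
The agent can move in every direction. In this case it does not matter that~\eqref{eq:dynamics} allows motion along an edge, which~\cite{hall} excludes. Indeed, $\delta^*$ is the infimum over chains (Claim~\ref{cl:chains}). Each link can be contracted slightly toward an interior point of its region and reconnected to its endpoints, at arbitrarily small cost.
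\end{remark}

\begin{remark}[Role of Assumption~\ref{as:pinch}]
This says that $S$ is not pinched to a point anywhere. It holds for every partition of a simple polygon, however many regions meet at a vertex. It is also necessary. If it fails for two regions at $v$, place $x_0$ and $x_f$ in their interiors and close to $v$. Then $\delta^*(x_0)$ is arbitrarily small, whereas a tree path almost surely has no node at $v$ and must leave a fixed neighborhood of $v$.
\end{remark}

Lemma~\ref{lem:corridor} also yields two results that need none of these assumptions. Their proofs are in Appendix~\ref{app:strong}.

\begin{proposition}\label{prop:strong}
Let the drifts have arbitrary magnitude, and fix $x_0,x_f\in S$.

(a) Suppose that some reduced chain has cost $\delta^*(x_0)<\infty$, that its consecutive regions share segments of positive length, and that $\Phi$ is Lipschitz near its switching points. Then there are $c,C>0$ such that~\eqref{eq:tail} holds for $C/k\le\eps\le1$.

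(b) Replace the control bound by $|u|\le\mu$, and let $\tilde\delta_\mu$ be the infimum of the costs of chains that do not switch at a vertex. For all but countably many $\mu>0$, we have $\rho^k(x_0)\to\tilde\delta_\mu$ almost surely.
\end{proposition}

Part (a) is the setting of~\cite[Thm.~1]{hall}, where the bound on the number of bordering regions serves to provide the shared segments. Its proof applies with either convention on motion along edges.

\section{Examples and Lower Bounds}\label{sec:examples}

We begin with constant drifts for which Theorem~\ref{thm:main} gives the rate $1/k$, although the hypotheses of~\cite{hall} fail at every $x_0\ne x_f$. The nonexistence of polygonal shortest paths in anisotropic regions was observed in~\cite{cheng}. Cut a regular hexagon centered at $x_f=0$ into six triangles $S_i$ with apex $0$. Let $\nu_i$ be the outer unit normal of the base of $S_i$, and set $f_i=\frac34\nu_i^\perp$. The function $H(x)=\max_i\nu_i^\top x$ decreases at rate at most one along any trajectory, with equality exactly for the velocity $-\nu_i+\frac34\nu_i^\perp$. Since $\frac34>\tan\frac\pi6$, this velocity carries the agent across $S_i$ and into the next triangle without meeting $0$. Each full crossing multiplies $H$ by a fixed factor in $(0,1)$. Thus $\delta^*=H$, and every optimal path winds around the goal infinitely often.

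Next, we show that the bounds of Theorem~\ref{thm:main} cannot be improved. The constructions are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,L>0$ for which the following hold. Each environment has two regions and satisfies the assumptions of Theorem~\ref{thm:main} with $\bar f=\frac12$.

(a) There is an environment with zero drift and a pair $x_0,x_f$ such that $\PP(G_k(x_0)>\eps)\ge e^{-4k\eps}$ for all $k$ and $0<\eps\le\frac14$. Almost surely, $\sup_xG_k(x)\ge c\log k/k$ for all large $k$.

(b) There are a partition and a pair $x_0,x_f$ such that, for every $\alpha\in[1,2]$ and $k\ge1$, some $(\alpha,L)$-smooth drifts give
\[
\PP\bigl(G_k(x_0)\ge ck^{-\alpha/2}\bigr)\ge1-e^{-5\sqrt k}.
\]
For every $\alpha$, there are also $(\alpha,L)$-smooth drifts independent of $k$ such that, almost surely, $G_k(x_0)\ge ck^{-\alpha/2}(\log k)^{-6}$ for all large $k$.
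\end{theorem}

\begin{remark}[The Cost of Not Rewiring]
Along an edge, a tree path uses samples that are monotone in both position and time, and such a sequence has $O(\sqrt k)$ terms. This explains the exponent $\alpha/2$. If the best chain through all samples were recomputed instead, the gates could be hit in any order. All regions are active after $k/2$ iterations, except with exponentially small probability. For $\alpha=1$, Appendix~\ref{app:main} gives $O(1/\eps)$ gates of length at least $c\eps$. A union bound then gives a gap of $O(\log k/k)$, compared with $k^{-1/2}$ for RRBT*.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the worst-case convergence rate of RRBT* when the control dominates the drift, with no structural assumption on optimal paths. In particular, for smooth drifts, all travel times needed to schedule a PM mission are accurate to $O(\log k/k)$ almost surely.

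Two questions remain open. For stronger drifts, we obtained a rate only in the setting of Proposition~\ref{prop:strong}(a), and part (b) gives the limit without a rate. In addition, our argument uses the linear order along an edge, so partitions in higher dimensions will require a different construction.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $c$ and $C$ are positive constants with the dependence stated in the theorem, and may change from line to line. Let $d(x)$ be the distance from $x$ to the nearest vertex. Two edges are disjoint or meet at a vertex at a positive angle. We may therefore fix $c_0\in(0,1]$ such that
\begin{itemize}
\item[(G1)] if $x$ lies on an edge, the open disc of radius $c_0d(x)$ around $x$ meets no other edge;
\item[(G2)] a region or edge within distance $c_0$ of a vertex contains that vertex.
\end{itemize}
The time needed to traverse a curve in $S_i$ is its length in the Randers metric~\cite{bao}
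\[
F_i(x,v)=\frac{\sqrt{(f^\top v)^2+(1-|f|^2)|v|^2}-f^\top v}{1-|f|^2},
\]
where $f=f_i(x)$. Indeed, $F_i(x,v)\le1$ if and only if $|v-f|\le1$. This expression is smooth in $(f,v)$ for $v\ne0$. As a function of $v$, it is an inner product norm plus a linear form, and $|v|/2\le F_i\le C|v|$. By compactness and lower semicontinuity of length, $\delta_i(x,y)$ is attained by a curve in $S_i$. Since $S_i$ is convex,
\[
|x-y|/2\le\delta_i(x,y)\le C|x-y| ,
\]
and so $\delta_i$ is Lipschitz by the triangle inequality.

Claims~\ref{cl:chains} and~\ref{cl:return} are preparatory. Claims~\ref{cl:perturb} to~\ref{cl:count} describe a chain that is optimal when each switch incurs a penalty. Claim~\ref{cl:corridor} widens this chain into a corridor.

\begin{claim}\label{cl:chains}
The infimum of $\Phi$ over all chains is $\delta^*(x_0)$.
\end{claim}
\begin{proof}
Every chain is realized by a trajectory. Conversely, take a trajectory $a$ of duration $T$; its speed is at most $2$. After removing loops, it visits each vertex at most once. Replace the part within a small time $\tau'$ of each such visit by two links through the vertex. By (G2) this is possible, and it costs at most $C\tau'$ in total.

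The remaining pieces have positive distance from the vertices. By (G1), we can cut them into time intervals of length at most $\tau$, for any small $\tau$, each of which meets at most one edge. An interval that meets no edge is replaced by one link at no extra cost. So are the parts before the first contact $t_1$ and after the last contact $t_2$ with an edge.

Split $[t_1,t_2]$ into measurable sets $I_+$ and $I_-$ according to which of the regions on the two sides is used. (If there is only one region, one link suffices.) Let $y(t)$ be the signed distance to the line of the edge. Since $\dot y=0$ almost everywhere on $\{y=0\}$,
\[
\int_{I_+}\dot y\,dt=\int_{t_1}^{t_2}\frac{d}{dt}\max(y,0)\,dt=0,
\]
and likewise for $I_-$. Thus both vectors $v_\pm=\int_{I_\pm}\dot a\,dt$ are parallel to the edge. With $x=a(t_1)$, collinearity and then convexity give
\begin{align*}
\min_\pm F_\pm(x,v_++v_-)&\le F_+(x,v_+)+F_-(x,v_-)\\
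&\le(1+C\tau)(t_2-t_1).
\end{align*}
Hence one link from $a(t_1)$ to $a(t_2)$ costs at most $(1+C\tau)(t_2-t_1)$. The whole chain costs at most $(1+C\tau)T+C\tau'$. Let $\tau\to0$ and then $\tau'\to0$.
\end{proof}

We next compare a link that starts and ends on the same edge with straight motion along that edge. Let $E$ be an edge of $S_i$. Choose orthonormal coordinates $(z,y)$ in which $E$ lies on the $z$-axis, with either orientation. Put $\tv=(1,0)$ and $A(z)=F_i((z,0),\tv)$. For $p\le q$ in $E$, define
\[
D(p,q)=\int_p^qA(z)\,dz-\delta_i(p,q)\ge0 .
\]

\begin{claim}\label{cl:return}
Let $\ell=q-p>0$. Then $D(p,q)\le C\ell^3$. For all $p'\le q'$ in $E$, with $\Delta=|p'-p|+|q'-q|$,
\[
D(p',q')\ge D(p,q)-C\ell^\alpha\Delta .
\]
\end{claim}
\begin{proof}
Let $\gamma=(z,y)$ be a unit speed minimizer from $p$ to $q$. Its length is at most $C\ell$. Put
\[
R(z,y,v)=F_i((z,y),v)-A(z)v_1,\quad J=\int|\dot\gamma-\tv|\,dt .
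\]
Then $-D(p,q)=\int R(\gamma,\dot\gamma)\,dt$ and $|y|\le\int|\dot y|\,dt\le J$. Write $\nabla_vF_i((z,0),\tv)=(A(z),A^\perp(z))$, where $A^\perp$ is Lipschitz. The form of $F_i$ gives, for unit vectors $v$,
\[
R(z,y,v)\ge A^\perp(z)v_2+c|v-\tv|^2-C|y| .
\]
Since $\int\dot y\,dt=0$, we may subtract $A^\perp(p)$ from $A^\perp(z)$ when integrating. By the Cauchy--Schwarz inequality,
\[
0\ge-D(p,q)\ge cJ^2/\ell-C\ell J .
\]
Therefore $|y|\le J\le C\ell^2$ and $D(p,q)\le C\ell^3$.

If $[p',q']$ misses $[p,q]$, then $\Delta\ge\ell$ and the second assertion follows from the first. By the triangle inequality, $D$ is monotone under inclusion of intervals. Intersecting with $[p,q]$ does not increase $\Delta$, so we may assume $[p',q']\subset[p,q]$.

A homothety with center in $[p,q]$ and ratio $\sigma=1-\Delta/\ell$ maps $[p,q]$ onto $[p',q']$. The image $\tilde\gamma$ of $\gamma$ lies in $S_i$ by convexity. It differs from $\gamma$ by at most $C\Delta$ in $z$ and $C\Delta\ell$ in $y$. For unit $v$, the function $R$ is $C$-Lipschitz in $y$. Its Lipschitz constant in $z$ is at most $C(|y|^{\alpha-1}+|v-\tv|)$, with $|y|^0=1$. Here the first term accounts for $F_i((z,y),v)-F_i((z,0),v)$, and the second for $R(z,0,v)$, which vanishes at $v=\tv$. By homogeneity in $v$,
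\begin{align*}
-D(p',q')&\le\sigma\int R(\tilde\gamma,\dot\gamma)\,dt\\
&\le-\sigma D(p,q)+C\Delta(\ell^2+\ell^{2\alpha-1}+J).
\end{align*}
Finally, $(1-\sigma)D(p,q)\le C\Delta\ell^2$ and $\alpha\le\min(2,2\alpha-1)$.
\end{proof}

Let $0<h\le h_0$, where $h_0\le c_0/2$ is a sufficiently small constant, and put $\lambda=h^{1+\alpha}$. Fix a chain attaining
\begin{equation}\label{eq:penalty}
\Psi(\lambda)=\min\,(\Phi+\lambda n).
\end{equation}
Since $S$ is connected, some chain has at most $P$ links, so $\Psi(\lambda)\le C$. Only finitely many $n$ compete, and the minimum exists by compactness. The minimizer is reduced. Write $d_j=d(s_j)$ and $\ell_j=|s_{j+1}-s_j|$, with $\ell_j=0$ for $j>n$. Then
\begin{equation}\label{eq:length}
\textstyle\sum_j\ell_j\le2\Phi\le C .
\end{equation}

If a switching point $s_j$ is not a vertex, it lies on a unique edge, whose two regions are $r_{j-1}$ and $r_j$. Let $z_j$ be its position in a fixed arclength coordinate on that edge. Link $j$ is a \emph{return link} if $1\le j\le n-1$ and both endpoints lie in the relative interior of one edge. By (G1), every other link with $1\le j\le n-1$ satisfies
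\begin{equation}\label{eq:cross}
\ell_j\ge c_0\max(d_j,d_{j+1}).
\end{equation}
A switching point is \emph{inner} if both of its links are return links, and \emph{outer} otherwise. For a return link on an edge with unit tangent $\tv$, set
\[
o_j=\operatorname{sign}(z_{j+1}-z_j),\qquad A_j(z)=o_jF_{r_j}(z,o_j\tv).
\]
Straight motion along this link costs $\int_{z_j}^{z_{j+1}}A_j$. At an inner point, put $g_j=A_{j-1}-A_j$, a bounded $(\alpha,C)$-smooth function. Define
\[
w_j=\begin{cases}
1, & j\in\{1,n\},\\
(\ell_{j-1}+\ell_j)^\alpha, & s_j\text{ inner},\\
(\ell_{j-1}+\ell_j)^\alpha+d_j, & \text{otherwise}.
\end{cases}
\]

We now move each $z_j$ to $z_j+\xi_j$, leaving switching points at vertices fixed, and denote the new cost by $\Phi(\xi)$. The displacement $\xi$ is \emph{admissible} if all points stay on their edges, no return link reverses direction, and $|\xi_j|\le c_0d_j/4$ at outer points.

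\begin{claim}\label{cl:perturb}
There are $C^1$ functions $\varphi_j$, one for each switching point with $d_j>0$, such that $\varphi_j(0)=0$, $|\varphi_j'(0)|\le Cw_j$, and
\begin{equation}\label{eq:perturb}
\Phi(\xi)-\Phi(0)\le\sum_j\bigl(\varphi_j(\xi_j)+Cw_j|\xi_j|\bigr)
\end{equation}
for all admissible $\xi$. At inner points, $\varphi_j'(t)=g_j(z_j+t)$. At outer points, $\varphi_j'$ is $(C/d_j)$-Lipschitz on $|t|\le c_0d_j/4$.
\end{claim}
\begin{proof}
The costs of the first and last link change by at most $C|\xi_1|$ and $C|\xi_n|$. By Claim~\ref{cl:return}, the cost of a return link $j$ increases by at most
\[
\int_{z_{j+1}}^{z_{j+1}+\xi_{j+1}}\!\!A_j-\int_{z_j}^{z_j+\xi_j}\!\!A_j+C\ell_j^\alpha(|\xi_j|+|\xi_{j+1}|).
\]
For any other link $j$, take a unit speed minimizer $\gamma$. If $d_j>0$, put $\tau=c_0d_j/2$ and add $(1-t/\tau)\xi_j\tv$ to $\gamma(t)$ on $[0,\tau]$, where $\tv$ is the tangent of the edge at $s_j$. This deformation is parallel to the edge and takes place in the disc of (G1), within which $S_{r_j}$ is a half-disc. The curve thus stays in $S_{r_j}$. Its cost increases by at most
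\[
\int_0^\tau\bigl[F_{r_j}(\gamma,\dot\gamma-\xi_j\tv/\tau)-F_{r_j}(\gamma,\dot\gamma)\bigr]dt+Cd_j|\xi_j| .
\]
As $|\xi_j|/\tau\le\frac12$, the second derivative of the integral in $\xi_j$ is bounded by $C/\tau$. Treat the other end in the same way. The two deformations do not overlap, by~\eqref{eq:cross}.

Let $\varphi_j(\xi_j)$ be the sum of the signed integrals above that involve $\xi_j$. This gives~\eqref{eq:perturb} and the stated properties of $\varphi_j'$ at inner and outer points. A small displacement of $s_j$ alone, of either sign, is admissible and cannot lower the cost, by~\eqref{eq:penalty}. Hence $\varphi_j(t)+Cw_j|t|\ge0$ near $t=0$, and $|\varphi_j'(0)|\le Cw_j$.
\end{proof}

Call $s_j$ \emph{regular} if links $j-1,\dots,j+3$ are all return links. For every $j$, put $\Lambda_j=h+\sum_{i=j-1}^{j+3}\ell_i$.

\begin{claim}\label{cl:spacing}
There is a constant $c_1\in(0,1]$ such that any three consecutive return links have total length at least $3c_1h$. If $s_j$ is regular, then $|g_j(z)|\le C\Lambda_j^\alpha$ for $|z-z_j|\le h$.
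\end{claim}
\begin{proof}
At inner points, Claim~\ref{cl:perturb} gives
\begin{equation}\label{eq:snell}
|g_j(z_j)|\le C(\ell_{j-1}+\ell_j)^\alpha .
\end{equation}
If $o_{j-1}\ne o_j$, then $|g_j|\ge1$. Thus a string of consecutive return links whose total length is below some constant $c$ has a single direction. Its regions alternate, so its functions $g_j$ agree up to sign. Both assertions are immediate for strings of length at least $c$, and we consider only shorter ones.

If $g$ is $(\alpha,C)$-smooth, $p\neq q$, and $|z-p|\le K|q-p|$, then
\begin{equation}\label{eq:interp}
|g(z)|\le C_K\bigl(|g(p)|+|g(q)|+|q-p|^\alpha\bigr).
\end{equation}
For $\alpha=1$ this is the Lipschitz bound. For $\alpha>1$, bound $g'$ at one point by the mean value theorem and use its H\"older continuity.

Let $j-1,j,j+1$ be return links of total length $\Lambda$. By~\eqref{eq:snell} and~\eqref{eq:interp}, $|g_j|\le C\Lambda^\alpha$ between $z_j$ and $z_{j+1}$. Reassign link $j$ to the region $r_{j-1}=r_{j+1}$. By Claim~\ref{cl:return}, this raises $\Phi$ by at most
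\[
\int_{z_j}^{z_{j+1}}g_j+C\ell_j^3\le C\Lambda^{1+\alpha}.
\]
The three links can then be merged, which saves the penalty $2h^{1+\alpha}$. Minimality forces $\Lambda\ge3c_1h$.

If $s_j$ is regular, then $s_{j+3}$ is inner and $3c_1h\le|z_{j+3}-z_j|\le\Lambda_j$. Apply~\eqref{eq:snell} and~\eqref{eq:interp} at $z_j$ and $z_{j+3}$.
\end{proof}

\begin{claim}\label{cl:count}
For every $t>0$, at most $C$ outer points satisfy $t/2<d_j\le t$. At most $C\log(1/h)$ switching points are not regular. Moreover, $n\le C/h$ and $\Phi\le\delta^*(x_0)+Ch^\alpha$.
\end{claim}
\begin{proof}
By~\eqref{eq:cross}, an outer point with $d_j>t/2$, other than $s_1$ and $s_n$, is the endpoint of a link of length at least $c_0t/2$. For $t>c_0$, the first assertion follows from~\eqref{eq:length}. For $t\le c_0$, fix a vertex $v$, and let $s_m$ and $s_{m'}$ be the first and last switching points within distance $t$ of $v$. If $m'\ge m+2$, then (G2) lets us replace the part between them by $s_m\to v\to s_{m'}$. Minimality gives
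\begin{equation}\label{eq:shortcut}
\frac12\sum_{j=m}^{m'-1}\ell_j+\lambda(m'-m-2)\le Ct .
\end{equation}
At most $C$ of these links have length $c_0t/2$ or more. Summing over $v$ proves the first assertion.

With $t=\lambda$, inequality~\eqref{eq:shortcut} shows that at most $C$ switching points have $d_j\le\lambda$. Summing over dyadic $t\ge\lambda$, there are at most $C\log(1/h)$ outer points. A bound of the same form follows for the links that are not return links, and hence for the points that are not regular. A maximal string of $N$ return links has length at least $3c_1h\lfloor N/3\rfloor$. By~\eqref{eq:length}, $n\le C/h+C\log(1/h)\le C/h$.

This bound holds for every $h\le h_0$. Using a minimizer for $\lambda/2$ as a competitor in~\eqref{eq:penalty} therefore gives
\[
\Psi(\lambda)\le\Psi(\lambda/2)+C\lambda^{\alpha/(1+\alpha)} .
\]
We iterate this inequality. Since $\Psi(0+)=\delta^*(x_0)$ by Claim~\ref{cl:chains}, we obtain $\Phi\le\Psi(\lambda)\le\delta^*(x_0)+Ch^\alpha$.
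\end{proof}

\begin{claim}\label{cl:corridor}
There is a corridor of value $\delta^*(x_0)+Ch^\alpha$ and weight at most $Ch^{-2}$. It has at most $C/h$ gates, each of length at least $ch^\alpha$.
\end{claim}
\begin{proof}
Put $\eta=h^\alpha$. Call $s_j$ \emph{free} if $d_j>\eta$, and \emph{pinned} otherwise.

\emph{Step 1: tolerances.} For free points, define
\[
\theta_j=\begin{cases}
1, & j\in\{1,n\},\\
d_j^{1/2}+(\eta/d_j)^{1/3}, & s_j\text{ any other outer point},\\
\eta^{1/3}, & s_j\text{ inner, not regular},\\
0, & s_j\text{ regular}.
\end{cases}
\]
By Claim~\ref{cl:count}, the second case contributes two geometric series over the dyadic scales above $\eta$, and the third contributes at most $C\eta^{1/3}\log(1/h)$. Together with $n\le C/h$ and~\eqref{eq:length}, this gives
\begin{equation}\label{eq:sums}
\sum_{j\text{ free}}(\Lambda_j+\theta_j)\le C .
\end{equation}
With $c_2=\min(c_0,c_1)/4$, set
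\[
\beta_j=\frac{c_2\,\eta}{\Lambda_j^{\alpha-1}+\theta_j}.
\]
Then $c\eta\le\beta_j\le c_2h$. At free outer points we also have $\beta_j\le c_2d_j$, because $d_j>\eta$. We assert that, for $|t|\le\beta_j$,
\begin{equation}\label{eq:node}
\varphi_j(t)+Cw_j|t|\le C\eta(\Lambda_j+\theta_j).
\end{equation}
Note that $\Lambda_j^\alpha\beta_j\le\eta\Lambda_j$. This settles regular points, by Claim~\ref{cl:spacing}. At the other points, Claim~\ref{cl:perturb} bounds the left side by $C\Lambda_j^\alpha\beta_j$ plus a constant times
\begin{itemize}
\item $\beta_j^2\le\eta^{4/3}=\eta\theta_j$, if $s_j$ is inner;
\item $\beta_j+\beta_j^2/d_j\le2\eta$, if $j\in\{1,n\}$;
\item $d_j\beta_j+\beta_j^2/d_j\le\eta d_j^{1/2}+\eta(\eta/d_j)^{1/3}=\eta\theta_j$, otherwise.
\end{itemize}
This proves~\eqref{eq:node}.

\emph{Step 2: gates at free points.} Group the switching points into \emph{clusters}, the maximal sets of consecutive points joined by return links shorter than $c_1h$. By Claim~\ref{cl:spacing}, a cluster has at most three points. Given a cluster with a free point, orient its edge away from an endpoint nearest to the cluster. Let $\beta$ be the least $\beta_j$ among its free points, and rank these points $m=0,1,\dots$ by position, breaking ties arbitrarily. The gate of the point of rank $m$ consists of its forward displacements by amounts in $[m\beta/3,(m+1)\beta/3]$.

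For small $h_0$, these gates lie on the edge. By (G2), any pinned point of the cluster is within $\eta$ of the chosen endpoint, and hence lies behind the free points. Now choose a point in each gate, and leave the pinned points fixed. The order within each cluster is preserved. Return links between clusters keep their direction as well, since their length is at least $c_1h\ge4c_2h$. The displacement is thus admissible. By~\eqref{eq:perturb}, \eqref{eq:sums}, \eqref{eq:node}, and Claim~\ref{cl:count}, the new chain costs at most $\delta^*(x_0)+C\eta$. Since $\Lambda_j\ge h$ and $\alpha\le2$, the gates satisfy
\[
\sum_j\frac1{|B_j|}\le9\sum_j\frac1{\beta_j}\le\frac C\eta\sum_j\bigl(h^{\alpha-2}\Lambda_j+\theta_j\bigr)\le\frac C{h^2}.
\]

\emph{Step 3: removal of pinned points.} Let $s_m$ be the first pinned point. It is within $\eta$ of a vertex $v$. Let $s_{m'}$ be the last pinned point within $\eta$ of $v$. By (G2), the regions $r_{m-1}$ and $r_{m'}$ contain $v$. Assumption~\ref{as:pinch} joins them across at most $P$ edges ending at $v$. Delete $s_m,\dots,s_{m'}$ and their gates, and insert as new gates the segments of length $\eta$ that these edges have at $v$. If $r_{m-1}=r_{m'}$, merge the two adjacent links instead. The points $s_m$, $s_{m'}$, and the new gates all lie within $\eta$ of $v$. Hence every choice of points costs at most $C\eta$ more than before.

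Repeat this until no pinned point remains. Each vertex is treated at most once. In total we add at most $C$ gates, $C\eta$ to the value, and $C/\eta\le Ch^{-2}$ to the weight.
\end{proof}

To finish the proof, let $\eps\le1$ and choose $h^\alpha=c\eps$, with $c$ so small that $h\le h_0$ and the corridor of Claim~\ref{cl:corridor} has value at most $\delta^*(x_0)+\eps$. Its weight is at most $C\eps^{-2/\alpha}$. For $\eps\ge Ck^{-\alpha/2}$, Lemma~\ref{lem:corridor} applies and gives~\eqref{eq:tail}.

If $x\in S_i$ and $y$ is interior to $S_i$, then $\rho^k(x)\le\delta_i(x,y)+\rho^k(y)$ and $\delta^*(y)\le\delta_i(y,x)+\delta^*(x)$. Thus $G_k(x)\le G_k(y)+C|x-y|$. In each region, take a $(1/k)$-net of $O(k^2)$ interior points. Apply~\eqref{eq:tail} at these points with $\eps=C'(k^{-\alpha/2}+\log k/k)$. For large $C'$, the total failure probabilities are summable in $k$, and the Borel--Cantelli lemma gives~\eqref{eq:uniform}.\hfill$\square$

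\section{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

(a) In each shared segment, take a gate of length $c\eps$ containing $s_j$. For small $c$, the Lipschitz condition makes this a corridor of value $\delta^*(x_0)+\eps$. Its weight is $n/(c\eps)$, and Lemma~\ref{lem:corridor} applies.

(b) Almost surely no sample is a vertex, so $\rho^k(x_0)\ge\tilde\delta_\mu$. The map $\mu\mapsto\tilde\delta_\mu\in[0,\infty]$ is monotone, and hence continuous outside a countable set. Let $\mu$ be a point of continuity and $\tilde\delta_\mu<U<\infty$. For some $\mu'<\mu$, there is a reduced chain that does not switch at a vertex and whose links are realized with $|u|\le\mu'$ in total time less than $U$.

To the trajectory leaving $s_j$, add $\max(1-t/\tau,0)\,\xi_j\tv$, where $\tv$ is the tangent of the edge at $s_j$. Deform the arriving trajectory symmetrically. For small $\tau$, and then for all sufficiently small $\xi_j$, these deformations are disjoint and keep each link in its region. They preserve the duration. They change the control by at most $|\xi_j|(L+1/\tau)\le\mu-\mu'$, where $L$ is a Lipschitz constant of the drifts. We thus have a corridor of value $U$ for the bound $\mu$. Since $\rho^k(x_0)$ is nonincreasing, Lemma~\ref{lem:corridor} gives $\lim_k\rho^k(x_0)\le U$ almost surely. Let $U\downarrow\tilde\delta_\mu$ along a sequence.\hfill$\square$

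\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In both constructions, all sides have length at least one. Hence, given the past, a sample has density at most one on the common edge $E$ of the two regions.

(a) Take $S_1=[-1,0]\times[-1,1]$, $S_2=[0,1]\times[-1,0]$, zero drift, $x_0=(1,0)$, and $x_f=(-1,1)$. The distance from $(0,-t)\in E$ to $x_f$ is $q(t)=\sqrt{1+(1+t)^2}$, and $1/\sqrt2\le q'\le2/\sqrt5$ on $[0,1]$. We have $\delta^*(x_0)=1+q(0)$. Every tree path from $S_2\setminus E$ uses a sample $(0,-t)$, and from $x_0$ it then costs at least $1+q(t)\ge\delta^*(x_0)+t/\sqrt2$. With probability at least $(1-2\eps)^k\ge e^{-4k\eps}$, no sample on $E$ has $t\le2\eps$. In that event $G_k(x_0)>\eps$.

The samples on $E$ are at most $k$ initial terms of an independent uniform sequence. The largest spacing $M_k$ of the first $k$ terms of such a sequence satisfies $kM_k/\log k\to1$ almost surely~\cite{devroye}. Let $(0,-t)$ be the midpoint of this spacing, and let $x$ tend to it from the interior of $S_2$. Then $\delta^*(x)\to q(t)$, while in the limit a path through a sample $(0,-t')$ costs at least $|t'-t|+q(t')$. Therefore
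\[
\sup_xG_k(x)\ge(1-2/\sqrt5)\,M_k/2 .
\]

(b) Take $S_1=[0,1]^2$, $S_2=[0,1]\times[-1,0]$, $x_0=(0,0)$, $x_f=(1,0)$, and $f_1(z,y)=-f_2(z,y)=(g(z),0)$. Fix a smooth function $\psi$ with compact support in $(0,1)$ that takes both signs and satisfies $|\psi|\le\frac12$. An \emph{$(N,p)$-block} consists of $N$ adjacent cells of length $p$, each carrying a translate of $p^\alpha\psi(z/p)$. Let $g$ be any sum of blocks on disjoint subintervals of $[0,1]$. Since the bumps have disjoint supports, $|g|\le\frac12$ and $g$ is $(\alpha,L)$-smooth with an absolute constant $L$.

\begin{claim}\label{cl:block}
If $g$ contains an $(N,p)$-block with $N\ge20\sqrt k$, then $G_k(x_0)\ge cNp^{1+\alpha}$ with probability at least $1-e^{-5\sqrt k}$.
\end{claim}
\begin{proof}
Every trajectory has $\dot z\le1+|g(z)|$, with equality when it follows $E$ on the favorable side. Thus $\delta^*(x_0)=\int_0^1(1+|g|)^{-1}$. Let $t(z)$ be the first time at which the planned trajectory reaches the abscissa $z$. The \emph{excess} of an interval $[z,z']$ is
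\[
t(z')-t(z)-\int_z^{z'}(1+|g|)^{-1}\ge0 ,
\]
and $G_k(x_0)$ is at least the sum of the excesses of the cells.

Consider a cell $[z,z+p]$ and the times strictly between $t(z)$ and $t(z+p)$. If the trajectory does not switch regions during these times, it needs time at least $\int_z^{z+p}(1\pm g)^{-1}$ for one fixed sign. As $\psi$ takes both signs, the excess is then at least $cp^{1+\alpha}$. If it falls back to the abscissa $z-p$, the excess is at least $p/2\ge cp^{1+\alpha}$. In the remaining case, it switches at a sample on $E$ with abscissa in $(z-p,z+p)$.

Suppose that $G_k(x_0)<cNp^{1+\alpha}/2$. Then at least $N/2$ cells are of the last kind, and at least $m=\lceil N/4\rceil\ge5\sqrt k$ of these have indices of the same parity. Their samples have strictly increasing abscissae along the path. They also have strictly decreasing iteration numbers, because a parent is older than its child. The classical first moment bound for monotone subsequences~\cite{hammersley} shows that such samples exist with probability at most
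\[
\binom km\frac1{m!}\le\Bigl(\frac{e^2k}{m^2}\Bigr)^m\le e^{-m}.\qedhere
\]
\end{proof}

For the first assertion of (b), use one block with $N=\lceil20\sqrt k\rceil$ and $p=1/N$. For the second, use blocks with $N_j=2^j$ and $p_j=2^{-j-1}j^{-2}$ for all $j\ge1$; their total length is less than one. Given $k$, apply Claim~\ref{cl:block} to the least $j$ with $2^j\ge20\sqrt k$. For large $k$ we have $N_jp_j^{1+\alpha}\ge ck^{-\alpha/2}(\log k)^{-6}$, and the Borel--Cantelli lemma completes the proof.\hfill$\square$

\end{document}
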